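\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{^{[i]}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\title{residuals supply the weights\\
\large a short proof of the optimality conditions for sparse dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sparse autoencoders (SAEs) are trained on a dictionary learning objective, and some of their odd behaviour comes from that objective alone. \citet{dorrell} showed that at any local optimum the cosines between one dictionary element and the others lie in the convex hull of the normalised codes seen while that element is off, and that the residuals obey a similar constraint. His proof rescales the problem, eliminates the dictionary, perturbs a matrix inverse, and applies a theorem of the alternative or subdifferential calculus. We give a proof that needs none of these steps. We write down the convex weights at the outset and check them using three derivatives of the original loss. The argument applies at every stationary point, for any data, width and positive penalty. It also shows that approximate hierarchies are excluded along with exact ones.
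\end{abstract}

\section{introduction}

Dictionary learning describes each datapoint as a sum of a few learnt directions \citep{olshausen}. In the form of SAEs, it has become a standard way to read concepts out of neural networks \citep{bricken,cunningham}. The concepts it returns can be surprising. A broad feature breaks into narrow ones as the dictionary grows \citep{bricken}, or goes silent exactly where a more specific feature fires \citep{chanin}.

How much of this is forced by the loss? \citet{dorrell} answers with constraints that every locally optimal dictionary obeys, whatever the data. Fix a feature and keep only the datapoints on which it is off. Some weighted average of the normalised codes at those datapoints must equal minus the cosines between that feature and the rest. A companion condition restricts what can be left in the residuals. These constraints are the main result of that paper. One consequence is that a feature for `oak' cannot fire only when a feature for `tree' does, unless the two have the same direction.

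The quickest way to put a point in a convex hull is to name the weights. Here they are easy to name: up to a constant, \emph{the weight of a datapoint is the marginal cost of raising the feature's activity there}. At an optimum this cost is nonnegative, and it is zero wherever the feature is already on. Optimality of the bias makes the weights sum to one. Optimality of the dictionary turns the weighted average into the cosines. Appendix~\ref{app:proof} writes this out in half a page and relies on no other result.

\section{related work: 3 threads}

\textbf{The Existing Proof} The only earlier derivation we know of these conditions is in Apps.~A and~B of \citet{dorrell}. It trades the norm constraint for a squared penalty, solves for the dictionary, and expands the resulting loss, which contains an $N\times N$ inverse, along perturbations that involve a non-smooth minimum. Motzkin's transposition theorem then provides a vector of weights, and the Woodbury identity relates that vector to the residuals. A second route, for the feature condition only, starts from the same expansion and uses Danskin's theorem. Our weights are the ones reached at the end of his App.~B.2, and averaging against them is his final step too (Apps.~B.3.2 and~B.4). What we add is a direct verification that removes everything before that step.

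\textbf{Dictionary Learning Optimality} The derivatives we take are standard. The condition on the activities is the usual optimality condition for the lasso \citep{osborne}. For exact factorisations with signed codes and no bias, \citet{gribonval} obtained the polytope condition on which Dorrell's is modelled. In that setting \citet[eqs.~3.8--3.9]{geng} state KKT conditions in terms of a multiplier matrix. These are the closest precedent for our argument, and in particular they contain the analogue of our rotation step. With a squared error the multiplier need not be found, since it is the residual divided by $\lambda$. Dorrell also writes KKT conditions, for his reduced loss, and uses them for scalar data (his App.~E).

\textbf{Wide Dictionaries} Certifying global optimality by checking that no extra element helps is an idea from convex matrix factorisation \citep{bach,haeffele}. Section~\ref{sec:wide} is an elementary instance of it. \citet{dalili} use a residual test of the same kind to show that SAEs split multi-dimensional features.

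\section{problem, reformulations, \texorpdfstring{\&}{and} outline}

\textbf{Dictionary Learning \& Notation} Fix data $x^{[1]},\dots,x^{[N]}\in\R^{d_x}$ and $\lambda>0$. The unknowns are a dictionary $W$ with columns $w_1,\dots,w_{d_z}$, codes $z\ii\in\R^{d_z}$, and a bias $b$. The residuals are $e\ii=x\ii-Wz\ii-b$. We write $\Ex$ for the average over $i$, dropping the index inside it, and $\mu_d=\Ex[z_d]$ for the mean activity of feature $d$. The problem is to minimise
\begin{equation}\label{eq:problem}
L(W,Z,b)=\Ex\|e\|^2+2\lambda\sum_d\mu_d
\qquad\text{subject to}\qquad z\ii\ge0,\quad \|w_d\|=1 ,
\end{equation}
where norms are Euclidean. The matrices $X,Z,E$ have columns $x\ii,z\ii,e\ii$, and a bar denotes subtraction of the mean over $i$. The \emph{inactive set} of feature $d$ is $\A_d=\{i: z_d\ii=0\}$. A feature is \emph{live} if $\mu_d>0$ and \emph{dead} otherwise. The angle between $w_d$ and $w_k$ is $\theta_{dk}$.

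\textbf{Stationarity} A feasible point is \emph{stationary} if the loss has nonnegative initial slope along every feasible path that leaves it differentiably. Every local minimum is stationary.

\textbf{Reformulations} \citet[eqs.~2--4]{dorrell} also works with three losses that keep $Z\ge0$ and drop the norm constraint. With $m_d=N\mu_d$, they are
\begin{equation}\label{eq:others}
\begin{gathered}
L_\times=\Ex\|e\|^2+2\lambda\sum_d\|w_d\|\mu_d,
\qquad
L_+=\Ex\|e\|^2+\frac{\lambda}{N}\sum_d\big(\|w_d\|^2+m_d^2\big),\\
F(Z)=\min_{W,b}L_+(W,Z,b).
\end{gathered}
\end{equation}
Our proof does not pass through these losses, but it applies to each of them (App.~\ref{app:other}).

\textbf{Outline}
\begin{itemize}
\item Section~\ref{sec:features} states the main theorem and draws a consequence for hierarchies.
\item Section~\ref{sec:residuals} specialises it to a concept left in the residuals.
\item Section~\ref{sec:wide} treats Dorrell's remaining optimality condition, on adding a new feature.
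\end{itemize}
Appendix~\ref{app:proof} is the whole proof of the main theorem. Appendices~\ref{app:reform} and~\ref{app:wide} recover the side results that accompany it in the original paper.

\section{feature constraints, and hierarchies}\label{sec:features}

\textbf{Local Optimality Conditions} For each feature $d$ and datapoint $i$, define
\begin{equation}\label{eq:weights}
y_d\ii=\frac1N\Big(1-\frac{w_d^Te\ii}{\lambda}\Big).
\end{equation}

\begin{theorem}[\citealp{dorrell}]\label{thm:main}
At any stationary point of \eqref{eq:problem}, $E=\bar X-W\bar Z$, and the following hold for every feature $d$.
\begin{enumerate}
\item[(a)] \emph{General condition.} The numbers $y_d\ii$ are nonnegative, sum to one, and vanish outside $\A_d$.
\item[(b)] \emph{Feature-residual condition.} For every mean-zero $\delta\in\R^N$,
\[
-\frac1N\,w_d^TE\delta\;\in\;\lambda\conv\big\{\delta\ii : i\in\A_d\big\}.
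\]
\item[(c)] \emph{Feature-feature condition.} With $k$ running over the live features,
\[
\big(-\cos\theta_{dk}\big)_k\;\in\;
\conv\bigg\{\bigg(\frac{\bar z_k\ii}{|\min_j\bar z_k^{[j]}|}\bigg)_k : i\in\A_d\bigg\}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the condition $E^Tw_d=\lambda\mathbf 1-N\lambda y$ of Dorrell's App.~B.2. Parts (b) and (c) are his eqs.~7 and~6. Dead coordinates are left out of (c) because they would read $0/0$.

\textbf{Intuition} Think of the residuals as pulling on the dictionary, with each datapoint pulling on $w_k$ in proportion to $z_k$. At an optimum the net pull has no sideways part, or $w_k$ would turn. Along $w_k$, each datapoint that uses the feature leaves a residual of exactly $\lambda$, the familiar shrinkage of the L1 penalty. So, for live $k$,
\begin{equation}\label{eq:pull}
\frac{\Ex[z_k\,e]}{\mu_k}=\lambda w_k .
\end{equation}
In words, $\lambda w_k$ is an average of the residuals at which feature $k$ fires. Taking the inner product with $w_d$ gives a cosine on the right and, by \eqref{eq:weights}, the weights $y_d$ on the left.

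\textbf{Hierarchies} In (c), one outlying datapoint can stretch the hull enough for a nearly nested pair to pass, as \citet[App.~D]{dorrell} observes. Equation~\eqref{eq:weights} caps the weight of any one datapoint, which gives a quantitative constraint.

\begin{corollary}\label{cor:hier}
At a stationary point of \eqref{eq:problem}, let $R=\max_i\|e\ii\|$. For any feature $d$ and live feature $k$, the share of $k$'s activity that occurs while $d$ is off satisfies
\[
\frac{\sum_{i\in\A_d}z_k\ii}{\sum_i z_k\ii}\;\ge\;\frac{\lambda}{\lambda+R}\,(1-\cos\theta_{dk}).
\]
In particular, if $k$ fires only when $d$ does, then $w_k=w_d$.
\end{corollary}

Equality holds for the two scalar datapoints $\pm2\lambda$, encoded with $b=0$ by the elements $\pm1$, each with activity $\lambda$ on its own datapoint.

\section{error residuals}\label{sec:residuals}

\textbf{Missing Concepts} Let $u$ be a unit left singular vector of $E$ with nonzero singular value, viewed as the direction of a concept that the dictionary has missed. Its activity $s=E^Tu$ has mean zero, because $E=\bar X-W\bar Z$. Also $Es=N\sigma^2u$, where $\sigma^2=\Ex[s^2]$. Taking $\delta=s$ in Theorem~\ref{thm:main}(b) gives
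\[
-w_d^Tu\;\in\;\frac{\lambda}{\sigma^2}\conv\big\{s\ii:i\in\A_d\big\},
\]
which is eq.~8 of \citet{dorrell}.

\textbf{Intuition} Part (b) tests the weights $y_d$ against an arbitrary mean-zero pattern of activity. Testing against a missing concept gives the condition above, and testing against a learnt one gives a coordinate of (c).

\section{new features and the wide limit}\label{sec:wide}

Dorrell's last condition, his eq.~10, says when an extra feature can help. He derives it by a second-order expansion and links it to global optimality through a convex problem over completely positive matrices. In App.~\ref{app:wide} both steps come from expanding one square.

\begin{proposition}[\citealp{dorrell}]\label{prop:wide}
At a stationary point of \eqref{eq:problem}, if $\max_i\|e\ii\|\le\lambda$, then no dictionary of any width achieves a lower loss. Otherwise the loss can be lowered by appending one feature of arbitrarily small activity.
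\end{proposition}

\textbf{Rays} In the first case, $z_d\ii>0$ gives $w_d^Te\ii=\lambda\ge\|e\ii\|$, which forces $e\ii=\lambda w_d$. So all elements active at $i$ coincide, and $x\ii-b=(\lambda+\sum_kz_k\ii)\,w_d$. Each feature therefore serves a single ray from the bias, which is the clustering Dorrell describes.

\section{discussion}

Each ingredient of the convex hull conditions has a single source. The sign and support of the weights come from the nonnegative codes, their normalisation comes from the bias, and the cosines come from the freedom to rotate the dictionary. Squared error plays no special role. If $\|e\ii\|^2$ is replaced by any differentiable loss $\ell_i(Wz\ii+b)$, then App.~\ref{app:proof} proves (a)--(c) with $e\ii$ redefined as $-\tfrac12\nabla\ell_i$. Since (c) does not mention residuals, it holds unchanged, even when the dictionary cannot be eliminated in closed form.

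The limits of the original theorem remain. Its conditions are necessary for local optimality, and we do not claim they are sufficient. They also concern freely chosen codes. An SAE's encoder may be unable to move one activity at a time, and that is the one step of the proof that does not carry over.

\newpage
\appendix

\section{Local Optimality Conditions}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We make three moves.

\textbf{Shift the bias.} The gradient in $b$ is $-2\Ex[e]$, so $\Ex[e]=0$. Hence $E=\bar X-W\bar Z$ and, by \eqref{eq:weights}, $\sum_iy_d\ii=1$.

\textbf{Change one activity.} We have
\[
\frac{\partial L}{\partial z_d\ii}=\frac2N\big(\lambda-w_d^Te\ii\big)=2\lambda\,y_d\ii .
\]
Any activity can be raised, so $y_d\ii\ge0$. A positive activity can also be lowered, so $y_d\ii=0$ outside $\A_d$. This proves (a). For mean-zero $\delta$, the definition \eqref{eq:weights} gives
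\begin{equation}\label{eq:average}
\lambda\sum_iy_d\ii\delta\ii=-w_d^T\,\Ex[\delta\,e]=-\frac1N\,w_d^TE\delta ,
\end{equation}
which proves (b).

\textbf{Rotate one element.} Let $k$ be live. For a unit vector $v\perp w_k$, the loss has initial slope $-2v^T\Ex[z_ke]$ along $w_k\cos t+v\sin t$. Both $v$ and $-v$ are allowed, so $\Ex[z_ke]$ is a multiple of $w_k$. By (a), $w_k^Te\ii=\lambda$ whenever $z_k\ii>0$, so the multiple is $\lambda\mu_k$. This is \eqref{eq:pull}.

By (a), $\A_k$ is nonempty, so $\min_j\bar z_k^{[j]}=-\mu_k$. The normalised activity in (c) is therefore $\delta=z_k/\mu_k-1$. It has mean zero and $\Ex[\delta\,e]=\lambda w_k$, so \eqref{eq:average} becomes
\begin{equation}\label{eq:cosine}
\sum_iy_d\ii\Big(\frac{z_k\ii}{\mu_k}-1\Big)=-w_d^Tw_k=-\cos\theta_{dk}.
\end{equation}
The weights do not depend on $k$, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
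By (a) and \eqref{eq:cosine}, $1-\cos\theta_{dk}=\sum_{i\in\A_d}y_d\ii z_k\ii/\mu_k$. Now use $y_d\ii\le(1+R/\lambda)/N$ and $N\mu_k=\sum_iz_k\ii$.
\end{proof}

\section{Reformulations \texorpdfstring{\&}{and} Converses}\label{app:reform}

\subsection{The Other Three Losses}\label{app:other}

\begin{proposition}\label{prop:other}
Parts (a)--(c) of Theorem~\ref{thm:main} hold at every stationary point of $L_\times$, $L_+$ or $F$, for the features with $w_d\ne0$, once $w_d$ is replaced by $w_d/\|w_d\|$ in \eqref{eq:weights} and (b). For $F$, the pair $(W,b)$ is the minimiser in \eqref{eq:others}. For $L_+$ and $F$, stationarity also forces $\|w_d\|=m_d$ for all $d$.
\end{proposition}

\begin{proof}
Shifting the bias or rotating an element changes none of the penalties. So App.~\ref{app:proof} applies as soon as the derivative in $z_d\ii$ is a positive multiple of $y_d\ii$.

For $L_\times$ that derivative is $2\lambda\|w_d\|y_d\ii$.

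For $L_+$, the path $(cw_d,z_d/c)$ fixes the residuals and has slope $\frac{2\lambda}{N}(\|w_d\|^2-m_d^2)$ at $c=1$, so $\|w_d\|=m_d$. The derivative is then $\frac2N(\lambda m_d-w_d^Te\ii)=2\lambda m_dy_d\ii$.

For $F$, note that $L_+$ is a polynomial, and is a positive definite quadratic in $(W,b)$ for each $Z$. Its minimiser is thus a smooth function of $Z$. The gradient in $(W,b)$ vanishes there, so the chain rule gives $\nabla F=\nabla_ZL_+$. A stationary point of $F$ is therefore a stationary point of $L_+$.
\end{proof}

We never need a closed form for $F$, but it is quickly matched to Dorrell's eq.~4. The minimiser satisfies
\begin{equation}\label{eq:normal}
\Ex[e]=0,\qquad E\bar Z^T=\lambda W .
\end{equation}
With $\bar X=E+W\bar Z$, this gives $\lambda\bar X=E(\lambda I+\bar Z^T\bar Z)$ and $\|E\|_F^2+\lambda\|W\|_F^2=\Tr[E\bar X^T]$. Hence $\frac N\lambda F=\Tr[(\lambda I+\bar Z^T\bar Z)^{-1}\bar X^T\bar X]+\sum_dm_d^2$.

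\subsection{Converses}

\citet[Apps.~B.2 and~B.3.1]{dorrell} also notes that his conditions are equivalent to first-order stability of $F$ under particular perturbations. We recover both equivalences. As he does, take $Z\ge0$ with every $\A_d$ nonempty, and let $(W,b)$ be the minimiser in \eqref{eq:others}. His perturbation adds $t\delta$ to feature $d$, for a mean-zero $\delta$, and then shifts the minimum activity back to zero. For small $t\ge0$ this is the path
\[
z_d\ii+t\Big(\delta\ii-\min_{j\in\A_d}\delta^{[j]}\Big).
\]
Call feature $d$ \emph{stable to} $\delta$ if $F$ has nonnegative initial slope along this path. For live $d$ put
\[
q_d\ii=\frac1N\Big(1-\frac{w_d^Te\ii}{\lambda m_d}\Big),
\]
which is the weight $y_d\ii$ of Proposition~\ref{prop:other} whenever $\|w_d\|=m_d$.

\begin{proposition}
Let $d$ be live.
\begin{enumerate}
\item[(i)] Feature $d$ is stable to every $\delta$ if and only if $q_d$ is a probability vector supported on $\A_d$. If this holds for all live $d$, then $Z$ is stationary for $F$.
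\item[(ii)] Feature $d$ is stable to every $\delta$ in the row span of $\bar Z$ if and only if
\[
-\frac{W^Tw_d}{Nm_d}\in\conv\{\bar z\ii:i\in\A_d\}.
\]
This holds for all live $d$ if and only if $\|w_d\|=m_d$ and Theorem~\ref{thm:main}(c) hold for all live $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
From App.~\ref{app:other}, $\partial F/\partial z_d\ii=2\lambda m_dq_d\ii$, and $\sum_iq_d\ii=1$ by \eqref{eq:normal}. So stability to $\delta$ says
\begin{equation}\label{eq:stable}
\sum_iq_d\ii\delta\ii\;\ge\;\min_{i\in\A_d}\delta\ii .
\end{equation}
Adding a constant to $\delta$ does not affect this, so the mean-zero restriction can be ignored.

(i) A probability vector on $\A_d$ satisfies \eqref{eq:stable}. Conversely, taking $\delta$ to be the indicator of $i$ gives $q_d\ii\ge0$, and for $i\notin\A_d$ its negative gives $q_d\ii\le0$. A dead feature has $w_d=0$ by \eqref{eq:normal}, so its row of $\nabla F$ is zero. Thus, if the condition holds for all live $d$, then $\nabla F$ is nonnegative and supported on the zero entries of $Z$. A feasible path has nonnegative initial velocity at those entries, so $Z$ is stationary.

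(ii) Let $p=\sum_iq_d\ii\bar z\ii$, which equals $-W^Tw_d/(Nm_d)$ by \eqref{eq:normal}. For $\delta=\bar Z^T\omega$, inequality \eqref{eq:stable} reads $\omega^Tp\ge\min_{i\in\A_d}\omega^T\bar z\ii$. This holds for every $\omega$ exactly when $p$ is in the hull, since a polytope is the intersection of the closed half-spaces containing it. Coordinate $d$ of the inclusion is $-\|w_d\|^2/(Nm_d)=-m_d/N$, that is, $\|w_d\|=m_d$. Given these equalities for all live features, dividing each live coordinate $k$ by $\mu_k=m_k/N$ turns the inclusion into (c). Dead coordinates are zero on both sides.
\end{proof}

\section{Wide Dictionaries}\label{app:wide}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Let $(W',Z',b')$ be feasible for \eqref{eq:problem} at any width, with residuals $e'$ and loss $L'$. Write $\|e'\|^2=\|e'-e\|^2+2e^T(x-W'z'-b')-\|e\|^2$ and use $\Ex[e]=0$ to get
\[
L'=\Ex\big[2e^Tx-\|e\|^2\big]+\Ex\|e'-e\|^2+2\sum_k\Ex\big[z_k'\,(\lambda-e^Tw_k')\big].
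\]
For $(W',Z',b')=(W,Z,b)$ the last two terms vanish, by Theorem~\ref{thm:main}(a), so the first term is $L$. If every $\|e\ii\|\le\lambda$, the last two terms are always nonnegative, so $L'\ge L$.

If instead $\|e\ii\|>\lambda$ for some $i$, append the element $e\ii/\|e\ii\|$, with activity $t$ at $i$ and zero elsewhere. The loss changes by $\big(t^2-2t(\|e\ii\|-\lambda)\big)/N$, which is negative for small $t>0$.
\end{proof}

The same test applies at a stationary point of $F$. Discard the zero elements and rescale the rest to unit norm, keeping $WZ$ fixed. For any $(W,Z,b)$ this gives a point with $L\le L_+$, because $2\|w_d\|m_d\le\|w_d\|^2+m_d^2$. At the stationary point, Proposition~\ref{prop:other} gives equality, along with the condition (a) used above, and $\Ex[e]=0$ by \eqref{eq:normal}. So global optimality transfers. For the other direction, give the appended feature norm $\sqrt t$ and activity $\sqrt t$, which changes $L_+$ by the same amount as before.

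\end{document}
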